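\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Re-transmitting Against a Deadline: Optimal Age Violation Exponents for Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station sends status updates to a user over a slotted link with hybrid ARQ. The $k$th transmission of a packet succeeds with probability $q_k$, where $(q_k)$ is any nonzero, nondecreasing sequence in $[0,1)$. We ask how rarely the age of the user can be made to exceed a deadline $d$, and answer with an explicit recursion of at most $1+\log_2 d$ steps, whose value we call $E(d)$. No scheduler that sends at most one packet per slot has a violation probability below $e^{-E(d)}/(2d)$, even if it can buffer packets, resume preempted ones and foresee arrivals. If packets arrive with probability $p\geq q_d$ per slot, then a bufferless policy that preempts only at fixed checkpoints of the user's age meets this bound, for a fixed link, within a factor $(1-q_d)^{-2}e^{O(\log^2 d)}$. We extend both bounds to log-concave age penalties. When $p=1$ and $1-q_k$ decays geometrically, the optimal exponent is asymptotically $1/(2\sqrt2-1)$ times that of $d$ transmissions of one packet. In that case, policies that ignore the user's age and monotone threshold policies both have strictly smaller exponents.
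\end{abstract}

\section{Introduction}
We study a link on which a base station (BS) keeps a user informed through time-stamped packets, and the user combines all receptions of a packet by hybrid automatic repeat request (HARQ). Freshness is measured by the age of information. Combining creates a dilemma: a packet that has failed several times is stale, but it is more likely to be decoded than a new one.

Earlier work falls into two groups. The first treats the mean age or the mean peak age, under HARQ \cite{najm,ceran} or with a preemptive server \cite{wang,arafa,champati,bu,akar,multi}. Our starting point is the paper of Banerjee, Ulukus and Ephremides \cite{bue}, in which a first transmission succeeds with probability $q_1$ and every later one with probability $q_2>q_1$. They establish threshold properties of the mean-optimal policy and compute it by value iteration. They leave open the model in which the success probability depends on the number of re-transmissions.

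The second group treats the tail of the age, which is what a reliability requirement constrains. Distributions and violation probabilities are known for prescribed disciplines \cite{inoue,devassy,ostman}. An optimal large deviation exponent is known for memoryless erasure channels, where there is no combining \cite{srivastava}. Closest to us, Li, \.Ince and Uysal \cite{li} derive optimality equations for a bufferless preemptive server with general service times, for costs that include the violation indicator. They solve these equations explicitly for exponential service and numerically otherwise. Their simulations, with heavy-tailed service, show that using the age at the receiver lowers the tail risk.

We ask the following question. For an arbitrary nondecreasing sequence $(q_k)$, how small can the fraction of time with age above $d$ be, and which re-transmission rule achieves it? Let $e^{-H(k)}$ be the probability that a packet fails $k$ times. No policy does better than $e^{-H(d)}$. A BS that never preempts achieves only about $e^{-2H(d/2)}$, because two moderately slow packets in a row already cause a violation. We show that, apart from rounding, the optimal exponent obeys
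\begin{align}\label{eq:informal}
E(d)=2H(d/2)+E\big(d-H^{-1}(2H(d/2))\big).
\end{align}

The converse (Theorem~\ref{th:converse}) is non-asymptotic. It covers schedulers that store packets, interleave them and return to preempted ones. The matching policy (Theorem~\ref{th:achieve}) needs none of these abilities. It replaces the packet in service when the user's age passes one of the points generated by (\ref{eq:informal}), and re-transmits otherwise. Its guarantee requires an arrival probability $p\geq q_d$, which includes generate-at-will sources. If a fixed $p$ is smaller than some $q_k$, the optimum is simply $\Theta((1-p)^d)$. The same function $E$ also determines the optimum for log-concave penalties, under analogous conditions (Theorem~\ref{th:penalty}).

For $p=1$ we evaluate the exponent for two standard HARQ models (Corollary~\ref{cor}). With Chase combining over Rayleigh fading, for instance, optimal preemption divides the violation probability of never preempting by $2^{d-o(d)}$. Theorem~\ref{th:restricted} shows that a first-order gain in the exponent needs both the deadline and the user's age. It also shows that the threshold structure found in \cite{bue} for the mean age can lose a factor $e^{\Theta(d^2)}$ under a deadline.\footnote{Our bounds are informative when the cost is driven by rare events. They say nothing new about the mean age. For the two-valued sequence of \cite{bue}, the gain over never preempting lies within their error terms.}

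Describing a policy by what it does while all attempts fail is standard in the theory of restarts \cite{luby}. Choosing the window in which the channel misbehaves is in the spirit of Sahai's fixed-delay converse \cite{sahai}. Our proofs do not use results from these papers.

\section{System Model and Problem Formulation}
In each slot $t=0,1,\ldots$ a fresh packet reaches the BS with probability $p>0$, independently of everything else. The BS transmits at most one packet per slot and learns the outcome at the end of the slot. A packet that has failed $k-1$ times is decoded at its $k$th transmission with probability $q_k$, independently of other packets. We assume
\begin{align}
0\leq q_1\leq q_2\leq\cdots,\qquad q_k<1\ \text{ for all }k,
\end{align}
and that some $q_k$ is positive. The age $v(t)$ is $t$ minus the arrival slot of the freshest packet decoded before slot $t$. The BS starts empty with $v(0)=1$, as if a packet had arrived and been decoded in slot $-1$.

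We use two classes of policies. The class $\Pi_0$ is that of \cite{bue}. The BS holds at most one packet and transmits it in every slot. When a packet arrives at a busy BS, the policy either discards it or lets it preempt the old one. We write $(v_1,v_2)$ for the age of the user and the age of the old packet at such a moment.

The class $\Pi\supset\Pi_0$ contains all randomized, history-dependent schedulers that in each slot idle or transmit any one undecoded packet that has arrived. The user keeps its observations of every packet, so a preempted packet can be resumed without loss. The scheduler may know all future arrivals. Coding across packets is not allowed.

For a nondecreasing penalty $f\geq0$, we seek to minimize
\begin{align}
J^{\pi}(f)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE_\pi[f(v(t))].
\end{align}
When $f$ is the indicator of $v>d$, for an integer $d\geq1$, we write $P^\pi(d)$ for this \emph{violation probability}, and we set $P^*(d)=\inf_{\pi\in\Pi}P^\pi(d)$.

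Let $h(k)=-\ln(1-q_k)$, $h(0)=0$ and $H(k)=\sum_{j\leq k}h(j)$. The mean number of transmissions that a packet needs is $\mu=\sum_{k\geq0}e^{-H(k)}<\infty$. The function $H$ is convex, so
\begin{align}\label{eq:convex}
H(x)+H(y)\leq H(x')+H(y')
\end{align}
whenever $x+y=x'+y'$ and $x,y\in[x',y']$. It is also superadditive, and $H(k)/k$ is nondecreasing. Put
\begin{align}
B(n)&=\min_{0\leq j\leq n}\{H(j)+H(n-j)\}\nonumber\\
&=H(\lfloor n/2\rfloor)+H(\lceil n/2\rceil).
\end{align}
Then $B\leq H$, and $B$ is convex because
\begin{align}\label{eq:dB}
B(n+1)-B(n)=h(\lfloor n/2\rfloor+1).
\end{align}
If $p=1$ and the BS never preempts, the age is the last service time plus the elapsed part of the current one. By the renewal reward theorem, the violation probability is then
\begin{align}\label{eq:never}
\frac1\mu\sum_{j\geq0}e^{-H(j)-H((d-j)^+)}=e^{-B(d)+O(\ln(d+\mu))}.
\end{align}

\section{Optimal Policy}
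We first define the exponent and the policy. We then prove the converse, analyze the policy, and draw the consequences.

\textit{Exponent:} For $n\geq1$, let $\ell(n)$ be the smallest integer $\ell\geq n/2$ with $H(\ell)\geq B(n)$. Note that $\ell(n)\leq n$. Starting from $d_0=d$, set
\begin{align}
\ell_i=\ell(d_i),\qquad d_{i+1}=d_i-\ell_i,
\end{align}
until $d_m=0$. Since $d_{i+1}\leq d_i/2$, we have $m\leq1+\log_2d$. Define $E(0)=0$ and
\begin{align}\label{eq:E}
E(d)=\sum_{i=0}^{m-1}H(\ell_i).
\end{align}
It satisfies $B(d)\leq E(d)\leq H(d)$.

\textit{Checkpoint policy:} Let $C$ be a finite set of positive integers that contains $1$. The policy $\pi_C\in\Pi_0$ preempts at an arrival if and only if
\begin{align}\label{eq:rule}
v_1-v_2\leq c<v_1\quad\text{for some }c\in C.
\end{align}
Here $v_1-v_2$ is the age that the user had when the old packet was started. Thus, the packet is replaced exactly when the age has passed a checkpoint during its service. We write $C(d)=\{d_0+1,\ldots,d_m+1\}$, with $C(0)=\{1\}$.

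For deadline $d$ we will use $C(d_1)$. For example, if $H(k)$ is proportional to $k^2$ and $d=100$, the $d_i$ are $100,29,8,2,0$ and the checkpoints are $1,3,9,30$. The idea is that a packet may have a long service only after the age has exceeded $d_1$, which is already rare. From there, a violation needs either two slow packets, with exponent $B(d)$, or one packet that fails $d-d_1$ times. The choice of $d_1$ balances the two.

\textit{Failure schedule:} For the lower bounds, we stamp each packet with the slot of its first transmission rather than its arrival slot. This can only lower the age. Assign independent decoding times to the stamps in advance, each exceeding $k$ with probability $e^{-H(k)}$.

Suppose that $v(t)>c$, and put $u=t-c$. Call a packet \emph{relevant} if its stamp is at least $u$. No relevant packet has been decoded before slot $t$. Condition on the history up to $t$, on all arrivals, on the randomization of the scheduler, and on the decoding times of the packets that are not relevant. Future actions then depend only on the outcomes of relevant transmissions. The \emph{failure schedule} is the sequence of actions in slots $u,u+1,\ldots$ when all these transmissions fail. A relevant packet is \emph{$n$-dominant} if it takes more than $n/2$ of the first $n$ slots of this schedule.

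The probabilities in the next two lemmas are conditional in this sense.

\begin{lemma}\label{lem:survive}
Let $u'\geq u$. Suppose that, at some time not before $t$, the packets with stamps at least $u'$ have been transmitted $j$ times in total, without success. Given the past, none of them is decoded in the next $r$ slots with probability at least $e^{-(H(j+r)-H(j))}$.
\end{lemma}

\begin{Proof}
If such a packet is sent in the $i$th of these slots, this is at most its $(j+i)$th transmission. It fails with conditional probability at least $1-q_{j+i}$.
\end{Proof}

The next lemma is the core of the converse. A scheduler can spread its effort, commit to a packet that it has already started, or commit to a later one. Each choice exposes it to a violation.

\begin{lemma}\label{lem:three}
Let $n\geq1$, $0\leq c\leq n/2$ and $v(t)>c$.
\begin{enumerate}
\item[(a)] If no packet is $n$-dominant, then $v(u+n)>n$ with probability at least $e^{-B(n)}$.
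\item[(b)] If the $n$-dominant packet has stamp $g<t$, then $v(g+n+1)>n$ with probability at least $e^{-B(n)}$.
\item[(c)] If it has stamp $g\geq t$, then for every integer $\ell\in[n/2,n-c]$ we have $v(t+\ell)>c+\ell$ with probability at least $e^{-H(\ell)}$.
\end{enumerate}
All three times lie in $(t,t+n]$.
\end{lemma}

\begin{Proof}
Let $k=\lfloor n/2\rfloor$ and $k'=\lceil n/2\rceil$. Say that the $i$th transmission of a packet has \emph{price} $h(i)$. The probability that all relevant transmissions from slot $t$ to a given slot fail is $e^{-x}$, where $x$ is their total price in the failure schedule. For any group of packets, the $i$th transmission of the group has price at most $h(i)$.

(a) Let the relevant packets take $\tau_1,\tau_2,\ldots\leq k$ of the $n$ slots. If $k=0$, the price is zero. Otherwise it is at most
\begin{align}\label{eq:spread}
\sum_iH(\tau_i)\leq n\,\frac{H(k)}{k}\leq H(k)+H(k')=B(n).
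\end{align}

(b) Let $t^*$ be the slot of the $(k+1)$th transmission of packet $g$ in the failure schedule. Then $t^*\geq g+k\geq u+c=t$ and $t^*<g+n$. Consider the event that all relevant transmissions in slots $t,\ldots,t^*-1$ fail, and that no packet with stamp above $g$ is decoded in slots $t^*+1,\ldots,g+n$. Slot $t^*$ is used by packet $g$, so this event implies $v(g+n+1)>n$, whatever the outcome in that slot. We bound its price in three parts.

Packet $g$ contributes at most $H(k)$.

The relevant packets older than $g$ take fewer than $k'$ of the first $n$ slots of the schedule. If $w$ of these transmissions lie in $t,\ldots,t^*-1$, they contribute at most $H(k')-H(k'-w)$.

Of the $n$ slots $g+1,\ldots,g+n$, packet $g$ uses $k$ up to slot $t^*$, and the older packets use at least $w$. Hence, the number of transmissions of fresher packets before $t^*$, plus the number of slots after $t^*$, is at most $k'-w$. By Lemma~\ref{lem:survive}, the fresher packets contribute at most $H(k'-w)$.

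The three parts add up to $B(n)$.

(c) Of the slots $t,\ldots,t+\ell-1$, the dominant packet takes more than $n/2-(n-c-\ell)\geq c$. So the relevant packets with stamps below $t$ take $X\leq\ell-c$ of them. These packets were sent at most $c$ times before slot $t$. The price of the $\ell$ slots is therefore at most
\begin{align}
H(c+X)-H(c)+H(\ell-X)\leq H(\ell),
\end{align}
by (\ref{eq:convex}), since $c+X$ and $\ell-X$ lie in $[c,\ell]$.
\end{Proof}

Since Lemma~\ref{lem:three} holds after any history, we can apply it repeatedly without loss.

\begin{theorem}\label{th:converse}
For every $p$, every $\pi\in\Pi$ and every $d\geq1$,
\begin{align}
P^\pi(d)\geq\frac{e^{-E(d)}}{2d}.
\end{align}
\end{theorem}

\begin{Proof}
Apply Lemma~\ref{lem:three} with $n=d_i$, $c=d_{i+1}$ and $\ell=\ell_i$, and recall that $H(\ell_i)\geq B(d_i)$. Whenever the age exceeds $d_{i+1}$, it exceeds $d_i$ within the next $d_i$ slots with conditional probability at least $e^{-H(\ell_i)}$.

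The age always exceeds $d_m=0$. Start at any time $t$, and use this fact at the successive stopping times at which the age exceeds $d_m,d_{m-1},\ldots,d_1$. As $\sum_id_i\leq2d$,
\begin{align}\label{eq:hit}
\PP\big(v(s)>d\text{ for some }s\in(t,t+2d]\big)\geq e^{-E(d)}.
\end{align}
The union bound and an average over $t$ finish the proof.
\end{Proof}

We now bound the whole age distribution under a checkpoint policy. Fix an integer $N\geq\max C$. Let $H_N$ and $B_N$ be defined like $H$ and $B$, from $h_N(k)=\min\{h(k),h(N)\}$. They agree with $H$ up to $N$ and with $B$ up to $2N$. Set $\Phi(0)=\Phi(1)=0$, and for $n\geq2$,
\begin{align}\label{eq:Phi}
\Phi(n)=\Phi(c)+\min\{H_N(n-c),B_N(n)\},
\end{align}
where $c$ is the largest checkpoint smaller than $n$.

\begin{lemma}\label{lem:upper}
Let $p\geq q_N$ and $M=N+\mu+1/p$. Under $\pi_C$, for all $n\geq0$ and $T\geq1$,
\begin{align}
\frac1T\sum_{t<T}\PP(v(t)>n)\leq(n+1)^2(2M^3)^{|C|}e^{-\Phi(n)}.
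\end{align}
\end{lemma}

\begin{Proof}
Call the left side $Q(n)$. The claim is trivial for $n\leq1$. Let $n\geq2$, and let $c$ be as in (\ref{eq:Phi}). We need two observations.

First, from any state the expected time to the next delivery is at most $M$. Indeed, after $N$ slots without a delivery the age is above all checkpoints. At most one more packet is then started before the delivery, and this happens at the next arrival. The mean remaining service of any packet is at most $\mu$.

Second, suppose that the age is $n+1-r>c$, with $r\geq0$, and that the BS is empty or holds a packet started at an age of at most $c$. Until a delivery occurs, the BS takes the next arrival and keeps it while the age is at most $n$. Since $1-p\leq e^{-h(N)}$, the probability of no delivery in the next $r$ slots is at most
\begin{align}\label{eq:wait}
\sum_{i=0}^r(1-p)^ie^{-H(r-i)}\leq(n+1)e^{-H_N(r)}.
\end{align}

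Let $W_g$ be the event that a packet is started in slot $g$ and eventually decoded, and that no later packet is decoded in slots $g+1,\ldots,g+n$. If $v(t)>n$, then $W_g$ holds for the packet $g$ that the user holds at time $t$. For a given $g$, such times $t$ run from a stopping time at which $W_g$ is known until the next delivery. The first observation gives
\begin{align}\label{eq:epochs}
TQ(n)\leq M\sum_{g=-1}^{T-n-2}\PP(W_g).
\end{align}
Let $j$ be the number of slots among $g+1,\ldots,g+n$ that packet $g$ occupies. We split $W_g$ into three cases.

If $j\leq c$, then $v(g+c+1)=c+1$, and (\ref{eq:wait}) applies at that time with $r=n-c$. This case, the only one for $g=-1$, has probability at most
\[
\PP(v(g+c+1)>c)\,(n+1)e^{-H_N(n-c)}.
\]

If $j>c$ and $v(g)>c$, then the first $j$ transmissions of packet $g$ fail. For $j<n$, (\ref{eq:wait}) then applies at time $g+j+1$ with $r=n-j$. For $j=n$ no further factor is needed. As $H(j)+H_N(n-j)\geq B_N(n)$, the sum over $j$ is at most
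\[
\PP(v(g)>c)\,n(n+1)e^{-B_N(n)}.
\]

If $j>c$ and $v(g)\leq c$, then $v(g+c)>c$. By (\ref{eq:rule}), packet $g$ survives only if nothing arrives in slots $g+c,\ldots,g+j$. This has probability at most $e^{-(j-c)h(N)}$. Using (\ref{eq:wait}) as before, the sum over $j$ is at most
\[
\PP(v(g+c)>c)\,n(n+1)e^{-H_N(n-c)}.
\]

Inserting the three bounds in (\ref{eq:epochs}) yields
\begin{align}
Q(n)\leq2M(n+1)^2e^{-(\Phi(n)-\Phi(c))}Q(c).
\end{align}
Iterate down to $Q(1)\leq1$. There are at most $|C|$ steps, and every checkpoint satisfies $c+1\leq M$.
\end{Proof}

The next lemma shows that rounding errors do not accumulate over the checkpoints.

\begin{lemma}\label{lem:round}
Let $0\leq d\leq N$. If the checkpoints smaller than $d+1$ are exactly $d_1+1,\ldots,d_m+1$, then $\Phi(d+1)\geq E(d)-h(d)$.
\end{lemma}

\begin{Proof}
The case $d=0$ is trivial. Put $\ell_m=0$. For $i<m$, the definition of $\ell_i$ gives $B(d_i)\geq H(\ell_i-1)$. Also, $\ell_{i+1}\leq\lfloor d_i/2\rfloor\leq\ell_i$. With (\ref{eq:dB}), these give
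\begin{align}
\min\{H(\ell_i),B(d_i+1)\}\geq H(\ell_i)-h(\ell_i)+h(\ell_{i+1}).
\end{align}
The left sides add up to $\Phi(d+1)$. The right sides add up to $E(d)-h(\ell_0)$, and $\ell_0\leq d$.
\end{Proof}

In the next two theorems, the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{th:achieve}
If $p\geq q_d$, then the checkpoint policy $\pi=\pi_{C(d_1)}$ satisfies
\begin{align}
\ln P^\pi(d)\leq-E(d)+2h(d)+O\big(\ln^2(d+\mu+1/p)\big).
\end{align}
\end{theorem}

\begin{Proof}
Take $N=d$. The increments of $\Phi$ are at most $h(d)$, so Lemma~\ref{lem:round} gives $\Phi(d)\geq E(d)-2h(d)$. Now apply Lemma~\ref{lem:upper} with $|C|\leq1+\log_2d$.
\end{Proof}

For a fixed link, either Theorem~\ref{th:achieve} applies to every $d$, or $p<q_k$ for some $k$. In the latter case, $P^*(d)=\Theta((1-p)^d)$. Indeed, $d$ slots without an arrival force a violation. Conversely, without preemption the age between two deliveries is at most $S+W+S'$. Here $S$ and $S'$ are service times, $W$ is the geometric wait for an arrival, and the three are independent. Since $\EE[(1-p)^{-S}]<\infty$, the expected number of violating slots per delivery is at most $\EE[(S+W+S'-d)^+]=O((1-p)^d)$.

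We turn to other penalties. Let $f\not\equiv0$ be nondecreasing, and let $F(n)=\ln f(n+1)$ for $n\geq0$. We call $f$ \emph{log-concave} if $F$ is concave where it is finite. Examples are the violation indicator, the hinge $(v-d)^+$ used for the conditional value at risk, and the exponential penalty. The next theorem reduces such penalties to a deadline problem, with a deadline $c$ determined by $f$.

\begin{theorem}\label{th:penalty}
Let $f$ be log-concave, with $F(n)-B(n)\to-\infty$. Let $G$ be the maximum of $F-B$, attained at $n^*$. Choose $N>n^*$ with $F(N)-B(N)\leq G-1$. Let $c\geq0$ be the smallest integer such that
\begin{align}\label{eq:c}
F(c+\ell)-H(\ell)\geq G\quad\text{for some }\ell\geq0.
\end{align}
Then every $\pi\in\Pi$ satisfies
\begin{align}\label{eq:penlow}
\ln J^\pi(f)\geq G-E(c)-\ln(2N).
\end{align}
If $p\geq q_N$, then $\pi=\pi_{C(c)}$ satisfies
\begin{align}\label{eq:penup}
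\ln J^\pi(f)\leq{}&G-E(c)+3h(N)\nonumber\\
&+O\big(\ln^2(N+\mu+1/p)\big).
\end{align}
\end{theorem}

\begin{Proof}
Let $k=\lfloor n^*/2\rfloor$ and $k'=\lceil n^*/2\rceil$. Since $F(k+k')-H(k')\geq G$, we have $c\leq k$. The optimality of $n^*$, the concavity of $F$ and (\ref{eq:dB}) give
\begin{align}
F(n)&\geq F(n-1)+h(k'),&&1\leq n\leq n^*,\label{eq:left}\\
F(n+1)&\leq F(n)+h(k+1),&&n\geq n^*.
\end{align}
Hence, $F(c+\ell)-H(\ell)$ is nondecreasing for $\ell\leq k'$ and nonincreasing for $\ell\geq n^*-c$. So (\ref{eq:c}) holds for some $\ell\in[n^*/2,n^*-c]$.

We first prove (\ref{eq:penlow}). If $n^*=0$, then $c=0$ and every slot costs at least $f(1)=e^G$. Let $n^*\geq1$. By (\ref{eq:hit}), from any time the age exceeds $c$ within $2c$ slots with probability at least $e^{-E(c)}$; for $c=0$ it does so at once. At that moment, apply Lemma~\ref{lem:three} with $n=n^*$ and the above $\ell$. The expected cost of the next $n^*$ slots is at least $e^{F(n^*)-B(n^*)}$ in cases (a) and (b), and at least $e^{F(c+\ell)-H(\ell)}$ in case (c). Both are at least $e^G$. As $2c+n^*\leq2N$, (\ref{eq:penlow}) follows.

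For (\ref{eq:penup}), define, for $n\geq c+1$,
\[
w(n)=F(n)-B_N(n),\quad z(n)=F(n)-H_N(n-c+1).
\]
For $n\leq N$, both are at most $G$. For $z$, this follows from the minimality of $c$ if $c\geq1$, and from $H\geq B$ if $c=0$. For $n\geq N$, the concavity of $F-B_N$ and the choice of $N$ give $w(n+1)-w(n)\leq-1/N$. The increments of $z$ there are no larger than those of $w$, because $n-c+2\geq\lfloor n/2\rfloor+1$. Thus, both functions are at most $G+1-n/N$.

Lemma~\ref{lem:round} gives $\Phi(c+1)\geq E(c)-h(N)$. Also, $H_N(n-c-1)\geq H_N(n-c+1)-2h(N)$. Therefore, for all $n\geq c+1$,
\begin{align}\label{eq:term}
F(n)-\Phi(n)\leq G-E(c)+3h(N)+1-n/N.
\end{align}

The function $F-\Phi$ is nondecreasing on $[0,c+1]$. This is clear if $c=0$. If $c\geq1$, then $c+1\leq n^*$, the increments of $\Phi$ on this range are at most $h(c)\leq h(k')$, and (\ref{eq:left}) applies. So (\ref{eq:term}) holds for all $n\geq0$.

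Finally, $\EE[f(v(t))]\leq\sum_ne^{F(n)}\PP(v(t)>n)$. Apply Lemma~\ref{lem:upper}, which is uniform in $T$, and use $\sum_n(n+1)^2e^{-n/N}=O(N^3)$.
\end{Proof}

For example, let $f(v)=e^{\theta(v-1)}$ with $0<\theta<\sup_kh(k)$, and put $\Lambda=\max_k\{\theta k-H(k)\}$. The leading term in Theorem~\ref{th:penalty} is then $2\Lambda-E(\lceil\Lambda/\theta\rceil)$.

We now evaluate the violation exponent for two families of links. The first contains the model $1-q_k=\epsilon\lambda^{k-1}$, $\epsilon,\lambda\in(0,1)$, used in \cite{ceran}, for which $\alpha=2$. The second is Chase combining over independent Rayleigh fading. There, a packet is decoded once the sum of its unit-mean exponential channel gains reaches a constant $\gamma>0$.

\begin{corollary}\label{cor}
Let $p=1$ and $d\to\infty$.

(a) If $H(k)\sim\gamma k^\alpha$ with $\gamma>0$ and $\alpha>1$, then
\begin{align}
\frac{-\ln P^*(d)}{H(d)}\to\frac{2^{1-\alpha}}{1-(1-2^{1/\alpha-1})^\alpha}.
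\end{align}
For $\alpha=2$, the limit is $1/(2\sqrt2-1)=0.5469\ldots$, while never preempting gives $1/2$.

(b) For Chase combining over Rayleigh fading,
\begin{align}
\ln P^*(d)=-H(d)+(\ln2+o(1))\frac{d\ln\ln d}{\ln d},
\end{align}
while never preempting gives $-H(d)+d\ln2+O(\ln d)$.
\end{corollary}

\begin{Proof}
(a) Let $\eta=2^{1/\alpha-1}$. Then $\ell(n)/n\to\eta$, so $H(\ell_i)/H(d)\to\eta^\alpha(1-\eta)^{i\alpha}$ for each $i$. The terms of (\ref{eq:E}) from index $i$ on add up to at most $H(d_i)\leq2^{-i}H(d)$, so we may sum these limits. The error terms in Theorems~\ref{th:converse} and~\ref{th:achieve} are $o(H(d))$.

(b) Here $e^{-H(k)}$ is the probability that a Poisson variable of mean $\gamma$ is at least $k$. This tail is log-concave, so $(q_k)$ is nondecreasing. Moreover, $H(k)=\ln k!-k\ln\gamma+O(1)$. Hence, $h(d)=O(\ln d)$ and $B(d)=H(d)-d\ln2+O(\ln d)$. From $H(d-d_1)=B(d)+O(\ln d)$ we get $d_1\sim d\ln2/\ln d$. Since $B\leq E\leq H$, we have $E(d_1)=H(d_1)+O(d_1)$. Therefore,
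\[
H(d)-E(d)=\ln\binom{d}{d_1}+O(d_1)=d_1\ln\frac d{d_1}+O(d_1),
\]
and the two theorems give the claim. The statements on never preempting follow from (\ref{eq:never}).
\end{Proof}

The checkpoint policy depends on the deadline, reads the age of the user, and need not be monotone in that age. Our last theorem shows that none of these features can be dropped in general. Call a policy in $\Pi_0$ \emph{age-blind} if it preempts independently at each arrival, with a probability that depends only on $v_2$, as in \cite{akar}. Call a stationary deterministic policy in $\Pi_0$ \emph{monotone} if re-transmission at $(v_1,v_2)$ implies re-transmission at $(v_1+x,v_2)$ for all $x\geq0$. This is the structure studied in \cite{bue,bu}.

\begin{theorem}\label{th:restricted}
(a) Every fixed $\pi\in\Pi$ satisfies
\begin{align}
\liminf_{d\to\infty}\frac{-\ln P^\pi(d)}{B(d)}\leq1.
\end{align}

(b) If $p=1$, every age-blind policy satisfies $P^\pi(d)\geq e^{-B(d)}/(2d\mu)$ for all $d$.

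(c) If $p=1$ and $H(k)\sim\gamma k^2$ with $\gamma>0$, then every sequence of monotone policies $\pi_d$ satisfies
\begin{align}
\limsup_{d\to\infty}\frac{-\ln P^{\pi_d}(d)}{H(d)}\leq0.544<\frac1{2\sqrt2-1}.
\end{align}
\end{theorem}

\begin{Proof}
(a) Fix $n\geq2$, and consider the failure schedule from a time $u$, with $c=0$. If no packet is $d$-dominant for some $d\in[n,n^2]$, then Lemma~\ref{lem:three}(a) applies to that $d$. Otherwise, one packet is dominant throughout this range, since two different packets cannot be $d$-dominant and $(d+1)$-dominant. Its stamp is below $u+n$. With probability at least $e^{-H(n)}$, all relevant transmissions in the first $n$ slots fail. Lemma~\ref{lem:three}(b) then applies at $t=u+n$, with $c=n$ and horizon $n^2$. Averaging over the conditioning and over $u$,
\[
1\leq\sum_{d=n}^{n^2}e^{B(d)}P^\pi(d)+ne^{H(n)+B(n^2)}P^\pi(n^2).
\]
So either $P^\pi(d)\geq e^{-B(d)}/(2d^2)$ for some $d\geq n$, or $P^\pi(n^2)\geq e^{-H(n)-B(n^2)}/(2n)$. The claim follows, as $B$ grows at least linearly and $H(n)\leq B(n^2)/n$.

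For (b) and (c), let the \emph{timeout} of a packet be the number of transmissions that it gets if all of them fail. Call the packet \emph{long} if its timeout exceeds $d/2$. A long packet started in slot $g$ occupies the slots up to $g+\lfloor d/2\rfloor$ with probability $e^{-H(\lfloor d/2\rfloor)}$. By Lemma~\ref{lem:survive}, it therefore causes $v(g+d+1)>d$ with probability at least $e^{-B(d)}$.

(b) The timeouts are independent and identically distributed, and packets are started at a rate of at least $1/\mu$. If a packet is long with probability at least $1/(2d)$, we are done. Otherwise, from each start $g$, none of the next $d$ packets is long with probability at least $1/2$. Given this, (\ref{eq:spread}) shows that $v(g+d)>d$ with probability at least $e^{-B(d)}$.

(c) We may assume that $P^{\pi_d}(d)\leq1/4$. Deliveries then occur at a rate of at least $3/(4d)$. Those that take more than $\sqrt d$ transmissions have rate $e^{-\Omega(d)}$. So, for large $d$, packets are started at an age of at most $\sqrt d$ at a rate of at least $1/(2d)$. It suffices to show that each such start leads to a violation within $3d$ slots with probability at least $e^{-(0.544+o(1))H(d)}$.

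Measure ages and timeouts in units of $d$, and prices in units of $H(d)$. For every $\epsilon>0$ we have $H(k)\leq(\gamma+\epsilon)k^2+O(k)$. Up to a uniform total error $o(1)$, we may thus charge $s^2$ for a packet that fails for a time $s$. A long packet started at age $y\leq1$ leads to a violation at a further price of $\min\{1/2,(1-y)^2\}$. By monotonicity, the timeout is nondecreasing in the age at which the packet is started.

Follow the failure schedule. If its first packet is long, or if no long packet is started at an age of at most $1$, then a violation has price at most $1/2$. Otherwise, let the predecessor of the first long packet be started at age $z$, with timeout $\tau\leq1/2$. Reaching it has price at most $z\min\{z,\tau\}$. A violation therefore has price at most
\begin{align}\label{eq:price}
z\min\{z,\tau\}+\tau^2+\min\{\tfrac12,(1-z-\tau)^2\}.
\end{align}
Put $y=z+\tau\leq1$ and $y_0=1-1/\sqrt2$. There are four cases.

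If $z\geq\tau$, then (\ref{eq:price}) is at most $y^2/2+\min\{1/2,(1-y)^2\}$. This is largest at $y=y_0$, where it is below $0.543$.

If $z\leq\tau\leq0.16$, then (\ref{eq:price}) is convex on each side of the line $y=y_0$. Its largest value at a vertex is at $(z,\tau)=(y_0-0.16,0.16)$, and it is below $0.5433$.

If $\tau\geq0.16$ and $0.14\leq z\leq\tau$, then (\ref{eq:price}) is convex. Its largest value at a vertex is $0.5352$, at $(0.14,0.16)$.

If $\tau\geq0.16$ and $z\leq0.14$, let the predecessor instead be decoded after a time $0.152$, rounded to a slot. Since $q_k\to1$, the price so far is at most $0.14^2+0.152^2<0.043$. The next packet is started at age $0.152>z$, so its timeout $\tau'$ is at least $0.16$. If it is long, the further price is at most $1/2$. If not, the further price is at most $\tau'^2+(0.848-\tau')^2$, which is below $1/2$ on $[0.16,0.5]$.

In every case, the total price is below $0.544$.
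\end{Proof}

\end{document}
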